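# When inaccuracy matters: sharp mesh requirements for local stabilization by event-triggered nonlinear model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how dense the mesh of a collocation-based predictive controller must be for the closed loop to stay near an equilibrium, and whether frequent updates can make up for a coarse mesh. The answer depends on a controllability exponent $r$: a small state $x$ can be halved in a fixed time by a sampled input of size $|x|^{1/r}$. For every smooth plant with $r\le2$, even without a stabilizable linearization, we give an event-triggered scheme that is locally asymptotically stabilizing on a fixed mesh. For analytic plants with $r>2$, the scheme reaches a ball of radius $(C/W)^{p/(r-2)}$, using a Gauss, Radau or Lobatto rule of order $p$ and $W\ge Cp$ collocation points per unit time. For each integer $r\ge3$, we exhibit a polynomial plant on which no triggering or mesh refinement strategy improves this radius, except through the value of $C$. The lower bound concerns controllers that globally minimize a diagonal quadratic cost, under mild conditions on the horizon, mesh and terminal term. For such controllers the worst-case density needed for radius $\varepsilon$ is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. For driftless plants with degree of nonholonomy $r$, a fixed mesh suffices when $p\ge r-1$, and this threshold is sharp in the same sense.

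## I. Introduction

The mesh of a predictive controller is usually chosen once, on the understanding that feedback will remove whatever error is left. If this understanding is right, then solution accuracy and update frequency are interchangeable, and a designer may buy whichever is cheaper.

Faqir and Kerrigan [1] brought the two together in event-triggered nonlinear model predictive control (NMPC). They use the error certificates of mesh refinement to bound the inter-update time (IUT), and propose trading the cost of one solve against the frequency of solves. They also argue that numerical error is structured and should not be handled as an ordinary disturbance. Their analysis makes no stability claims. It leaves open how much accuracy the closed loop needs, and whether that accuracy can be replaced by updates.

The works [2], [3] show that, under suitable conditions, controllers designed on approximate discrete-time models are practically stabilizing. Asymptotic stability is recovered in [4]–[6] when the mismatch vanishes at the equilibrium. The verifiable conditions there rest on quadratic bounds for the optimal cost, which for smooth plants require a stabilizable linearization. This excludes wheeled vehicles at rest and many other underactuated systems. Quadratic costs without terminal conditions can fail on such plants [7]. The remedies in [8], [9] assume exact predictions.

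We investigate the accuracy needed when the linearization does not suffice. Suppose that a deviation of size $\rho^r$ is removed by a manoeuvre of amplitude $\rho$. The numerical error scales with the manoeuvre, so it can be far larger than the deviation. We show that the part of the error that is linear in $\rho$ is harmless, because it lies in directions that are cheap to correct. The quadratic part is harmless when $r\le2$. When $r>2$, it may offer the optimizer a cheaper way to the target than the plant does. The same useless manoeuvre is then planned at every update.

With $W$ collocation points per unit time and a rule of order $p$, the attainable radius is as follows.

| Plant | Radius |
|---|---|
| smooth, $r\le2$ | $0$ on a fixed mesh |
| analytic, $r>2$ | $(C/W)^{p/(r-2)}$ |
| driftless, $p\ge r-1$ | $0$ on a fixed mesh |
| driftless, $p<r-1$ | $CW^{-p/(r-1-p)}$ |

For integer $r$, the second line is optimal in the worst case, and asymptotic stability can be impossible in the fourth. These converse results allow arbitrary update times. They apply to the quadratic-cost controllers specified in Section V. All results are local and assume exact state measurements and no active path constraints.

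Optimizers are known to exploit integration errors; see [10] for examples and a regularization. It is also known that Runge–Kutta methods fail to preserve most nonlinear invariants [11, Ch. IV], [12]. To our knowledge, the resulting limits on closed-loop stability have not been identified before. Our scheme borrows the cycle-by-cycle contraction of iterative state steering [13] and contractive MPC [14]. It also uses a scaling familiar from quadratic approximations of control systems [15].

Section II sets out the plants, transcriptions and controllers. Section III describes the structure of the prediction error. Sections IV and V prove the upper and lower bounds. Section VI shows that the underlying effect occurs in generic coordinates for driftless plants, and illustrates it on a car.

## II. Preliminaries

Consider the plant
$$\dot x=f(x,u)+d(t),\qquad |d(t)|\le\hat d,\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f$ is $C^\infty$ near the origin and $f(0,0)=0$. The plant is *driftless* if $f(x,u)=G(x)u$. Let $S$ be the controllable subspace of the linearization, and let $\Pi$ be the orthogonal projector onto $S^\perp$. We write $|\cdot|$ for the Euclidean norm. The positive constants $c$ and $C$ may change from line to line.

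### A. Controllability Exponent

**Definition 1 (Exponent).** The plant has *exponent* $r\ge1$ if there are a hold period $\tau$, an integer $M_0$ and a constant $C$ with the following property. When $d=0$, every $x$ near the origin can be steered in time $M_0\tau$ to a state of norm at most $|x|/2$, by an input that is constant on each hold interval and bounded by $C|x|^{1/r}$.

A plant with a stabilizable linearization has exponent $1$. A bracket-generating driftless plant with degree of nonholonomy $r$ has exponent $r$, by the usual proof of the Chow–Rashevskii theorem [16]. By the Łojasiewicz inequality, an analytic plant has a finite exponent if nearby states can be steered to zero in $M_0$ hold intervals with inputs that tend to zero with the state.

Exponent $r$ implies every larger exponent, so we always take $r\ge2$. Dividing $\tau$ by an integer preserves the definition. We therefore take $\tau$ short enough that the sampled linearization still has controllable subspace $S$.

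### B. Direct Collocation

A *rule* is a Gauss, Radau (left or right) or Lobatto rule, with $s$ nodes $c_i\in[0,1]$ and weights $\omega_i>0$. Its order $p$ is $2s$, $2s-1$ or $2s-2$ respectively, so $s\le p\le2s$. The Euler, trapezoidal and Hermite–Simpson schemes are included.

A mesh divides a horizon $[0,\theta]$ into $K$ segments of lengths $h_l$, all carrying the same rule. Its *density* is $sK/\theta$. On each segment the input is a polynomial of degree less than $s$. The prediction $\tilde x$ is continuous, has degree at most $s$ on each segment, and satisfies the nominal dynamics at the nodes.

We use the following standard facts [11], [17]. The quadrature is exact for degrees below $p$, and
$$\chi:=(p+1)\sum_i\omega_ic_i^p-1\ne0.$$
Collocation has order $p$. It commutes with affine changes of state and with forming variational equations. Every vector polynomial $q$ of degree less than $s$ satisfies
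$$\int_0^1|q|\le\Big(\sum_i\omega_i|q(c_i)|^2\Big)^{1/2},\tag{2}$$
since the quadrature of $|q|^2$ is exact for Gauss and Radau rules and an overestimate for Lobatto rules.

For $\dot x=\lambda x$, a step of length $h$ multiplies the state by $\mathcal R(\lambda h)$. Here $\mathcal R$ is the Padé approximant of the exponential whose numerator and denominator degrees $p_1,p_2$ sum to $p$. Its denominator $D$ has $D(0)=1$ and $j$th coefficient at most $1/j!$ in modulus. The classical remainder formula [18] is
$$e^\zeta-\mathcal R(\zeta)=\frac{(-1)^{p_2}\zeta^{p+1}}{p!\,D(\zeta)}\int_0^1t^{p_2}(1-t)^{p_1}e^{t\zeta}\,dt .$$
Hence, uniformly over all rules and $0\le\zeta\le1/2$,
$$\mathcal R(\zeta)=e^\zeta+b\,\zeta^{p+1}(1+O(\zeta)),\qquad (4p)^{-p}\le|b|=\frac{p_1!\,p_2!}{p!\,(p+1)!}\le1.\tag{3}$$

### C. Event-Triggered Nonlinear Model Predictive Control

At each update the controller sets $\tilde x(0)$ to the measured state and solves
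$$\min_u\ \sum_j\pi_j\,\tilde x(\theta_j)^\top Q\,\tilde x(\theta_j)+\sum_lh_l\sum_i\omega_i\,u_{l,i}^\top R\,u_{l,i}+\Phi(\tilde x(\theta)).\tag{P}$$
Here $Q\succeq0$, $R\succ0$, and $u_{l,i}$ is the input at node $i$ of segment $l$. The state cost uses any points $\theta_j\in[0,\theta]$ and weights $\pi_j\ge0$ with sum $\theta$. Each input component ranges over a chosen linear space $\mathcal V$ of piecewise polynomials. The terminal term $\Phi$ takes values in $[0,\infty]$, so it may encode a constraint.

A global minimizer is applied until the next update, which occurs within time $\theta$. For $d=0$, we define the *stability radius* of the closed loop as
$$\lim_{\delta\downarrow0}\ \sup\{|x(t)|:\ t\ge0,\ |x(0)|\le\delta\}.$$
It is zero exactly when the origin is Lyapunov stable.

## III. Structure of the Prediction Error

Let $F(x,u)$ be the nominal state after one hold interval with constant input $u$. Let $\tilde F(x,u)$ be its prediction on equal segments of length $h$, using the solution branch through the origin. Put $e:=\tilde F-F$ and $\xi:=(x,u)$.

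We measure errors at amplitude $\rho\in(0,1]$ by
$$[x]_\rho:=\max\Big\{\frac{|x|}{\rho},\frac{|\Pi x|}{\rho^2}\Big\},\qquad \eta_B(\rho):=\sup\big\{[e(x,u)]_\rho:\ [x]_\rho\le B,\ |u|\le B\rho\big\}.$$

We also consider a *corrected predictor*, obtained by subtracting from $\tilde F$ the Taylor polynomial of $e$ at the origin of degree $\lceil r\rceil-1$. Its coefficients can be found offline from the variational equations.

**Lemma 1 (Prediction Error).** For each $B\ge1$ there are $C,h_0,\rho_0>0$ such that the following hold for $h\le h_0$ and $\rho\le\rho_0$.

- (a) $\eta_B(\rho)\le Ch^p$.
- (b) For a driftless plant, $\eta_B(\rho)\le Ch^p\rho^{p-1}$.
- (c) For the corrected predictor, $\eta_B(\rho)\le Ch^p\rho^{r-2}$.
- (d) For an analytic plant, $\eta_B(\rho)\le(Ch/p)^p+(Ch)^p\rho^{r-2}$.

The constants may depend on the rule in (a)–(c), but not in (d).

*Proof.* We have $e(0)=0$. The linearization leaves $S$ invariant for every input, and so does its collocation map $D\tilde F(0)$. Thus $\Pi De(0)\xi$ depends only on $\Pi x$. If $E$ bounds the first two derivatives of $e$ on $|\xi|\le2B\rho$, Taylor's formula gives
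$$|e|\le E|\xi|,\qquad|\Pi e|\le E(|\Pi x|+|\xi|^2),\qquad\text{and so}\quad\eta_B(\rho)\le3B^2E.\tag{4}$$

Derivatives of $\tilde F$ are collocation solutions of variational equations. Each derivative of $e$ is therefore $O(h^p)$ on a fixed ball, which proves (a). The corrected error is $O(h^p|\xi|^{\lceil r\rceil})$, which proves (c).

For a driftless plant, exact and numerical steps depend on $(h,u)$ only through $hu$. The local error is then $O(|hu|^{p+1})$. Summing over segments gives $|e|\le Ch^p|u|^{p+1}$, which proves (b).

For (d) we make the classical superconvergence argument [11, Ch. II] uniform in the rule. Write $\dot\xi=\bar f(\xi):=(f(x,u),0)$. The field $\bar f$ is holomorphic, with Lipschitz constant $L$, on a complex ball of radius $\varrho\le1$. Its flow $\Psi_t(\xi)$ is holomorphic and bounded by $e^{L|t|}|\xi|$ as long as this quantity is below $\varrho$.

Let $h(1+L)\le1/4$. Choose $A$ such that $3e^{3L\tau+15LH-AH}<\varrho$ for all $H\ge1$. We claim that
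$$|e(\xi_0)|\le4\tau(2h/H)^p\qquad\text{for all }H\ge1\text{ and complex }|\xi_0|\le e^{-AH}.\tag{5}$$

By (2), the collocation equations on each segment are a contraction. Their solution $\tilde\xi$ is holomorphic in $\xi_0$ and bounded by $e^{2L\tau}|\xi_0|$ on $[0,\tau]$. Fix a segment starting at $t_l$, and use local time $t$.

The exact solution starting from $\tilde\xi(0)$ is bounded by $\mu:=e^{2L\tau+14LH}|\xi_0|$ on $|t|\le14H$. By Cauchy's estimates, its Taylor polynomial $Y$ of degree $s$ satisfies $|Y|\le2\mu$ on $|t|\le H$, and
$$|\dot Y-\bar f(Y)|\le(1+L)\,\mu\,\big(h/(7H)\big)^s\quad\text{on }[0,h].$$
Applying (2) to the derivative of $\tilde\xi-Y$ gives
$$\max_{[0,h]}|\tilde\xi-Y|\le hL\max_{[0,h]}|\tilde\xi-Y|+h(1+L)\,\mu\,\big(h/(7H)\big)^s .$$
This maximum is therefore at most $\mu(h/(7H))^s$. By Bernstein's growth inequality, a polynomial of degree $s$ bounded by one on $[0,h]$ is bounded by $(4|t|/h+3)^s$ at complex $t$. Hence the polynomial $\tilde\xi$ is bounded by $3\mu$ on $|t|\le H$.

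It follows that $\psi(t):=\Psi_{\tau-t_l-t}(\tilde\xi(t))$ is holomorphic and bounded by one on $|t|\le H$. Its Taylor coefficients satisfy $|\psi_j|\le H^{-j}$. Its derivative $D\Psi\cdot(\dot{\tilde\xi}-\bar f(\tilde\xi))$ vanishes at the nodes. Subtracting the quadrature of this derivative, we obtain
$$|\psi(h)-\psi(0)|=\Big|\sum_{j>p}\psi_jh^j\Big(1-j\sum_i\omega_ic_i^{j-1}\Big)\Big|\le\sum_{j>p}j\Big(\frac hH\Big)^j\le2\Big(\frac{2h}H\Big)^{p+1}.$$
The differences $\psi(h)-\psi(0)$ of the $\tau/h$ segments sum to $(e(\xi_0),0)$. This proves (5).

If $4B\rho\le e^{-AH}$, then (4), (5) and Cauchy's estimates give $\eta_B(\rho)\le Ce^{2AH}(2h/H)^p$. Take $4B\rho_0\le e^{-A}$. When $4B\rho\le e^{-Ap}$, the choice $H=p$ gives the first term of (d). Otherwise $(4Be^{Ap}\rho)^{r-2}\ge1$, and the choice $H=1$ gives the second. ∎

The second inequality in (4) is the structure that a bound on the size of the error misses. In the directions that are hard to control, the error caused by a manoeuvre is quadratic in its amplitude.

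## IV. Sufficient Mesh Density

The following scheme works in cycles of length $T=M\tau$. Inputs are constant on hold intervals, the state cost is sampled at the start of each hold interval, and all segments have length $h$. If $\tilde F$ is not globally defined, we restrict its arguments to a fixed small closed ball. This restriction is inactive at the minimizers below.

> **Algorithm 1: Cyclic Event-Triggered NMPC** (parameters $M,\Lambda,\varepsilon$)
>
> 1. At the start of a cycle, measure $x$ and set $\rho:=\max\{|x|^{2/r},|\Pi x|^{1/r},\varepsilon\}$. If $\rho=0$, apply $u=0$ for this cycle.
> 2. Solve (P) with horizon $T$ and $\Phi(\cdot):=\Lambda\rho^2[\,\cdot\,]_{\rho^{r/2}}$, and apply the result.
> 3. At each later hold instant of the cycle, evaluate any triggering condition. If it fires, solve (P) over the rest of the cycle with the same $\Phi$, and apply the result.

**Theorem 1 (Sufficient Density).** Let the plant have exponent $r\ge2$, and fix $Q\succeq0$, $R\succ0$ and a rule of order $p$. There are $M,\Lambda,C,h_0,\rho_0>0$ with the following property. Suppose that
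$$h\le h_0,\qquad|x(0)|\le\rho_0^r,\qquad\varepsilon_h+C\hat d^{1/r}\le\varepsilon\le\rho_0 .$$
Then, for every triggering condition, Algorithm 1 is well defined and
$$|x(t)|+|u(t)|\le C\max\big\{2^{-t/(rT)}|x(0)|^{1/r},\ \varepsilon\big\}\qquad\text{for all }t\ge0.\tag{6}$$
Here $\varepsilon_h$ may be taken as follows.

- (i) If $r=2$, then $\varepsilon_h=0$.
- (ii) If $r>2$, then $\varepsilon_h=Ch^{p/(r-2)}$. For an analytic plant one may take $\varepsilon_h=(Ch/p)^{p/(r-2)}$, with all constants independent of the rule.
- (iii) For a driftless plant, $\varepsilon_h=0$ if $p\ge r-1$, and $\varepsilon_h=Ch^{p/(r-1-p)}$ otherwise.
- (iv) With the corrected predictor, $\varepsilon_h=0$ for every $r$.

*Proof.* Consider a cycle with $0<\rho\le\rho_0$ and initial state $x_0$. By construction $[x_0]_{\rho^{r/2}}\le1$. Since $r\ge2$,
$$[x]_\rho\le[x]_{\rho^{r/2}}\le\rho^{2-r}[x]_\rho.\tag{7}$$

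*A comparison input.* In $n$ hold intervals, inputs of size $O(|x_0|)$ steer the linearization from $(I-\Pi)x_0$ to zero. Applied to the nominal plant from $x_0$, they leave a state of norm at most
$$C(|\Pi x_0|+|x_0|^2)\le C\rho^r .$$
A fixed number of applications of Definition 1 reduces this norm to at most $\rho^r/4$, with inputs and states of size $O(\rho)$.

This fixes $M$, which we may take to be at least $3$, and an input sequence $\bar{\mathbf u}$. Write $\mathcal J(\mathbf u)$ for the cost of the cycle along the exact nominal orbit. Then
$$\mathcal J(\bar{\mathbf u})\le(C_0+\Lambda/4)\rho^2,$$
with $C_0$ independent of $\Lambda$. Set $\Lambda:=4(C_0+1)$, so that $\mathcal J(\bar{\mathbf u})\le(\Lambda/2-1)\rho^2$. Because $R\succ0$, there is $B_0\ge1$ such that any cost at most $\Lambda\rho^2/2$ forces $|u_j|\le B_0\rho$ for all $j$.

*Perturbed orbits.* The linear part of $F$ leaves $S$ invariant for every input. So for each $B'$ there is $L_{B'}$ such that, for small $\rho$ and $|x|,|x'|,|u|\le B'\rho$,
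$$[F(x,u)-F(x',u)]_\rho\le L_{B'}[x-x']_\rho,\qquad[F(0,u)]_\rho\le L_{B'}.\tag{8}$$
Consider sequences starting at $x_0$ with
$$x_{j+1}=F(x_j,u_j)+\delta_j,\qquad|u_j|\le B_0\rho,\qquad[\delta_j]_\rho\le\nu\rho^{r-2},$$
where $\nu\le1$. Iterating (8) $M$ times gives $[x_j]_\rho\le B$ for some $B\ge B_0$ independent of $\nu$, provided $\rho_0$ is small.

A second use of (8) shows that $x_j$ is within $C\nu\rho^{r-2}$ of the exact orbit in the norm $[\,\cdot\,]_\rho$. By (7), its cost, including the terminal term, differs from $\mathcal J(\mathbf u)$ by at most $C(1+\Lambda)\nu\rho^2$. Fix $\nu$ so that this difference is at most $\rho^2/(2M+1)$.

The disturbance changes one hold step by at most $C\hat d$. Suppose that
$$\eta_B(\rho)+C\hat d\rho^{-2}\le\nu\rho^{r-2}.\tag{9}$$
Take any inputs bounded by $B_0\rho$. By induction on $j$, the sequence that follows the real plant up to a hold instant $i$, and the predictor afterwards, is such a perturbed orbit. Its cost $J_i(\mathbf u)$ therefore satisfies
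$$|J_i(\mathbf u)-\mathcal J(\mathbf u)|\le\rho^2/(2M+1).\tag{10}$$

*Contraction.* An update at instant $i$ minimizes $J_i$ over the inputs not yet applied. The sequence $\bar{\mathbf u}$ is a candidate at $i=0$, and the previous plan is a candidate afterwards. Minimizers exist by continuity and coercivity.

By (10), the first optimal cost exceeds $\mathcal J(\bar{\mathbf u})$ by at most $\rho^2/(2M+1)$. Each later update, and the final passage to $J_M$, adds at most twice this amount. There are at most $M$ such steps. Inductively, all these costs are at most $\Lambda\rho^2/2$, which also justifies each use of (10).

In particular, the true final state satisfies $[x_M]_{\rho^{r/2}}\le1/2$. The next cycle thus has
$$\rho^+\le\max\{2^{-1/r}\rho,\varepsilon\}.$$
Throughout the cycle $|x(t)|+|u(t)|\le C\rho$, and (6) follows. Finally, Lemma 1 shows that in each of the cases (i)–(iv), condition (9) holds for all positive $\rho\in[\varepsilon,\rho_0]$ once $C$ is large and $h_0$ is small. ∎

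The IUT is at least $\tau$, and one update per cycle already achieves (6). For a cycle with only one update, the proof needs just a feasible plan of cost at most $(\Lambda-1)\rho^2/2$, so the solver need not reach a global minimum.

It is instructive to compare this with a residual certificate of the kind used in [1]. On a motion of amplitude $\rho$, the collocation residual is in general of order $h^s\rho$. Treating it as a disturbance would require $h^s\rho\le c\rho^r$, and would certify only a radius of order $h^{s/(r-1)}$. For $r=2$ this calls for endless refinement as the state converges. Theorem 1 shows that such refinement is unnecessary.

## V. Necessary Mesh Density

We now show that updates cannot replace accuracy. Let $d=0$ and consider
$$\dot y=v,\qquad\dot w=\lambda w+a,\qquad\dot z=k\lambda z+\sum_{i=1}^ka_i\prod_{j\ne i}w_j+g,\tag{11}$$
with state $x=(y,w,z)\in\mathbb R^2\times\mathbb R^k\times\mathbb R$ and input $u=(v,a)$. For an integer $r>k$, we use two versions:

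- **Plant A** (with drift): $\lambda=1$, $k=2$, $g=y_1^{r-1}y_2$.
- **Plant B** (driftless): $\lambda=0$, $k=p+1$, $g=y_1^{r-1}v_2$.

The function $\varphi:=z-w_1\cdots w_k$ satisfies
$$\dot\varphi=k\lambda\varphi+g.\tag{12}$$
Thus the input $a$ has no effect on $\varphi$.

Both plants have exponent $r$. One hold interval brings $y$ and $w$ to zero with inputs of size $O(|x|)$, leaving $\varphi=O(|x|)$. A closed path of $y$ of size $\rho$ then adds $\pm c\rho^r$ to $\varphi$. For Plant A the path goes out and back along $(1,\pm1)$, and for Plant B it is a square. Plant B has degree of nonholonomy $r$ at the origin.

The controller may update at any times $0=t_0<t_1<\cdots$ tending to infinity. At each update it may choose a new horizon, mesh, rule, input space, state quadrature and terminal term, using any information. We require only the following, where $h_*\le1/4$ is an absolute constant fixed below.

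**Assumption 1.** The weights $Q\succeq0$ and $R\succ0$ are fixed and diagonal. Every instance of (P) is solved to global optimality and has these properties.

1. The horizon is at most $T$, the segments are no longer than $h_*$, and the density is at most $W$.
2. Two mesh points divide the horizon into three *blocks* of length at least $\theta/5$, and $\mathcal V$ contains all functions that are constant on each block.
3. $\Phi(0)=0$ and $\Phi(0,w,z)\le\Phi(y,w,z)$.

Property 2 holds with three or more equal hold intervals. It also holds when the input is free on each segment and no segment exceeds $\theta/5$. Property 3 allows a terminal equality constraint, terminal balls, diagonal penalties and the penalty of Algorithm 1.

**Theorem 2 (Necessary Density).** There is $c>0$, depending only on $r,T,Q,R$, such that every controller satisfying Assumption 1 has the following properties.

- (a) For Plant A with rules of order at most $p$, put $\rho:=(c/W)^{p/(r-2)}$. Every closed-loop trajectory from $(0,0,z_0)$ with $0<z_0\le\rho^r$ leaves the ball $|x|\le\rho$.
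- (b) For Plant B with rules of order $p\le r-2$, put $\rho:=cW^{-p/(r-1-p)}$. Every trajectory from $(0,0,z_0)$ with $0<z_0\le\rho^r$ either leaves the ball $|x|\le\rho$ or has $\varphi(t)=z_0$ for all $t$.

In neither case is the origin asymptotically stable.

The proof shows that any use of $v$ can be exchanged for a cheaper use of $a$, which moves $\varphi$ only in the prediction. We need two lemmas.

**Lemma 2 (Exchange).** Let $k\ge2$. Let $\mathcal P$ be a polynomial on $\mathbb R^k$ that is affine in each variable and has $\mathcal P(0)=0$. Suppose its coefficient of $\alpha_1\cdots\alpha_k$ has modulus at least $\gamma>0$. There is $C_k$, depending only on $k$, such that for any $\ell\in\mathbb R^k$, $\beta>0$ and $\Delta$ with $C_k|\Delta|\le\gamma\beta^k$, some $\alpha\in[-\beta,\beta]^k$ satisfies
$$\mathcal P(\alpha)=\Delta,\qquad\ell^\top\alpha\le\frac{C_k|\ell||\Delta|}{\gamma\beta^{k-1}}.$$

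*Proof.* We may assume $\Delta\ne0$. Put $N:=2^{k+1}$ and $C_k:=2N^k$. Write $\mathcal P=\sum_{I\neq\emptyset}\mathcal P_I\prod_{i\in I}\alpha_i$, and choose $I$ to maximize $|\mathcal P_I|(\beta/N)^{|I|}$. Then
$$\mu:=|\mathcal P_I|\beta^{|I|}\ge\gamma(\beta/N)^k\ge2|\Delta| .$$
Set the variables outside $I$ to zero. On the cube, each remaining monomial other than that of $I$ is at most $\mu/N$ in modulus. Together they contribute at most $\mu/2$.

If $I=\{i\}$, take $\alpha_i=\Delta/\mathcal P_I$. Its modulus is $\beta|\Delta|/\mu$, which gives both claims.

If $|I|\ge2$, consider the vertices $\alpha_i=\pm\beta$, $i\in I$, at which the monomial of $I$ has the sign of $\Delta$. These vertices average to zero, so one of them has $\ell^\top\alpha\le0$. At that vertex $\mathcal P$ has the sign of $\Delta$ and modulus at least $\mu/2\ge|\Delta|$. The segment from the origin to the vertex contains the required point. ∎

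We next compute the numerical error. Let $v=0$, $\tilde y=0$, and let $a$ be constant on a segment of length $h$. Call $\sigma_i:=\lambda\tilde w_i+a_i$, evaluated at the start of the segment, the *rate* of $w_i$. Then
$$\tilde\varphi^+=\mathcal R(k\lambda h)\,\tilde\varphi+\kappa(h)\,\sigma_1\cdots\sigma_k,\qquad\kappa(h):=\begin{cases}\mathcal R(2h)-\mathcal R(h)^2&\text{for Plant A,}\\ \chi h^{p+1}&\text{for Plant B.}\end{cases}\tag{13}$$

For Plant A, the quantities $\sigma=w+a$ and
$$\zeta:=\varphi+\sigma_1\sigma_2=z+a_1w_2+a_2w_1+a_1a_2$$
are affine in the state and satisfy $\dot\sigma=\sigma$ and $\dot\zeta=2\zeta$. A step multiplies them by $\mathcal R(h)$ and $\mathcal R(2h)$, which gives (13).

For Plant B, the prediction of $w$ is exact. The increment of $\tilde z$ is the quadrature of $\frac{d}{dt}(w_1\cdots w_k)$. This polynomial in $t$ has degree at most $p$, and its coefficient of $t^p$ is $(p+1)a_1\cdots a_k$. This again gives (13).

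For Plant A, (3) yields $\kappa(h)=b(2^{p+1}-2)h^{p+1}(1+O(h))$. We fix $h_*$ so small that, for every rule, $\kappa$ has constant sign on $(0,h_*]$, and
$$(4p)^{-p}h^{p+1}\le|\kappa(h)|\le Ch^2\ \ (h\le h_*),\qquad1+h/2\le\mathcal R(h)\le e^{2h}\ \ (h\le2h_*).\tag{14}$$
For an instance of (P) on either plant, define the *spurious gain*
$$\gamma:=\theta^{-k}\sum_{l\text{ in the first block}}|\kappa(h_l)| .$$
Since $|\kappa(h)|\le Ch^k$, we have $\gamma\le C$.

**Lemma 3 (Idle Input).** There is $c_*>0$, depending only on $r,T,Q,R$, with the following property. Suppose that $\rho^{r-k}\le c_*\gamma$, and that the measured state has $y=0$, $|w|\le\rho$ and $|\varphi|\le\rho^r$. Then every minimizer of (P) has $v\equiv0$.

*Proof.* Since $\gamma\le C$, choosing $c_*$ small makes $\rho$ as small as we wish.

*Bounds on predictions.* For a function given at the nodes, put
$$\|a\|^2:=\theta\sum_lh_l\sum_i\omega_i|a_{l,i}|^2 .$$
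Consider $\dot\zeta=\lambda'\zeta+q$ with $0\le\lambda'\le2$. By (2), its collocation solution exists and is unique. On segment $l$, with initial value $\zeta_l$, it is bounded by
$$(1-\lambda'h_l)^{-1}\Big(|\zeta_l|+h_l\big(\textstyle\sum_i\omega_i|q_{l,i}|^2\big)^{1/2}\Big).$$
Iterating and using the Cauchy–Schwarz inequality gives $\max|\tilde\zeta|\le C(|\zeta(0)|+\|q\|)$.

System (11) is a cascade of such equations, so every input has a unique prediction. Split $\tilde z=\tilde z^a+\tilde z^v$, where $\tilde z^v$ is the response to $g$ from zero. Then
$$|\tilde y|\le C\|v\|,\quad|\tilde z^v|\le C\|v\|^r,\quad|\tilde w|\le C(\rho+\|a\|),\quad|\tilde z^a|\le C(\rho+\|a\|)^k.\tag{15}$$
The part $\tilde z^a$ is independent of $v$, and is affine in each $a_i$ separately.

Let $\mathcal L(v,a)$ be $\theta$ times the cost without its terminal term. It consists of $\|R^{1/2}u\|^2$ and a state cost whose weights sum to $\theta^2\le T^2$.

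*Test inputs.* While $a_i$ is constant, each segment multiplies its rate by $\mathcal R(\lambda h)\ge1$. By (14), over a block $\tilde w_i$ changes by its initial rate times a factor between $c\theta$ and $C\theta$. So a constant input on one block produces any displacement $\delta$ at rates $O(|\delta|/\theta)$. With rate zero, $\tilde w_i$ rests.

Define block-constant inputs $\hat a_i$ acting from $w_i=0$. Each has initial rate $1/\theta$ on the first block. The input $\hat a_1$ returns $\tilde w_1$ to zero on the second block and rests on the third. For $i\ge2$, the input $\hat a_i$ rests on the second block and returns $\tilde w_i$ to zero on the third. All satisfy $\|\hat a_i\|\le C$.

For any input $a$, put $a(\alpha):=(a_i+\alpha_i\hat a_i)_{i=1}^k$. This leaves $\tilde w(\theta)$ unchanged. It changes $\tilde z^a(\theta)$ by a polynomial $\mathcal P(\alpha)$ that is affine in each variable.

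The coefficient of $\alpha_1\cdots\alpha_k$ is the final value of $\tilde z$, and hence of $\tilde\varphi$, produced by $\hat a$ from the zero state. On the last two blocks one of the rates vanishes, so only the first block contributes in (13). Its contributions have a common sign, and its rates are at least $1/\theta$. The coefficient therefore has modulus at least $\gamma$, and Lemma 2 applies.

*Minimizers are small.* Take $v=0$. Let $a$ bring $\tilde w$ to zero on the first block and rest afterwards. By (13),
$$|\tilde z(\theta)|\le C(\rho^r+\gamma\rho^k)\le C\gamma\rho^k .$$
Lemma 2, with $\beta=C\rho$, modifies this input so that $\tilde x(\theta)=0$ and $\|a\|\le C\rho$. This plan has $\Phi=0$ and $\mathcal L\le C\rho^2$. Consequently every minimizer $(v,a)$ has $\|v\|+\|a\|\le C\rho$. By (15), it also has $|\tilde x|\le C\rho$.

*Exchanging $v$ for $a$.* Suppose that a minimizer has $V:=\|v\|>0$. Since the weights are diagonal, (15) gives
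$$\mathcal L(0,a)\le\mathcal L(v,a)-\lambda_{\min}(R)V^2+C\rho V^r .$$
Removing $v$ subtracts $\Delta:=\tilde z^v(\theta)$ from $\tilde z(\theta)$, and $|\Delta|\le CV^r\le Cc_*\gamma V^k$.

The predicted states and the input are affine in each $\alpha_i$. They are bounded on $[-1,1]^k$ and are $O(\rho)$ at $\alpha=0$, with the input measured in $\|\cdot\|$. So the function $\alpha\mapsto\mathcal L(0,a(\alpha))$ has bounded Hessian on this cube, and its gradient $\ell$ at zero satisfies $|\ell|\le C\rho$.

Fix $\delta\in(0,1)$ and put $\beta:=\delta V$. If $c_*$ is small in terms of $\delta$, Lemma 2 gives $\alpha\in[-\beta,\beta]^k$ with $\mathcal P(\alpha)=\Delta$ and
$$\ell^\top\alpha\le\frac{C\rho V^{r-k+1}}{\gamma\delta^{k-1}}\le Cc_*\delta^{1-k}V^2 .$$
The last step uses $r\ge k+1$ and $V\le C\rho$. Altogether,
$$\mathcal L(0,a(\alpha))-\mathcal L(v,a)\le\big(-\lambda_{\min}(R)+C\rho^{r-1}+C\delta^2+Cc_*\delta^{1-k}\big)V^2 .$$
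Choosing first $\delta$ and then $c_*$ small makes the right side negative. The new plan has the same terminal $w$ and $z$, and has terminal $y=0$. Its terminal term is therefore no larger, which contradicts optimality.

Hence $v$ vanishes at all nodes. Since it has degree less than $s$ on each segment, $v\equiv0$. ∎

*Proof of Theorem 2.* Suppose an instance uses a rule with $s$ nodes and order $p'$. It has at most $W\theta/s$ segments, and $W\ge1$. By Jensen's inequality, the segments of its first block satisfy
$$\sum_lh_l^{p'+1}\ge\frac\theta5\Big(\frac{s}{5W}\Big)^{p'} .$$
For Plant A, (14) and $p'\le\min\{p,2s\}$ give $\gamma\ge(5T)^{-1}(40W)^{-p}$. For Plant B we get $\gamma\ge\frac15|\chi|(5TW)^{-p}$, and only finitely many rules have order at most $r-2$. With $c$ small, the stated values of $\rho$ thus satisfy $\rho^{r-k}\le c_*\gamma$ at every update.

Suppose that $|x(t)|\le\rho$ for all $t$. By Lemma 3 and induction over the updates, $v$ and $y$ remain zero as long as $\varphi\le\rho^r$ at the update times. During this period (12) gives $\varphi(t)=e^{k\lambda t}z_0$. For Plant B this proves (b).

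For Plant A, the function $\varphi$ eventually exceeds $\rho^r$. From then on $\dot\varphi\ge2\varphi-\rho^r\ge\varphi$, whatever the input. So $\varphi$ is unbounded, which is a contradiction. This proves (a). ∎

The gain $\kappa$ for Plant A measures the failure of the identity $e^{2h}=(e^h)^2$, which no rational approximation of the exponential satisfies. Combining the two theorems gives the cost of accuracy.

**Corollary 1 (Optimal Density).** Let $r\ge3$ be an integer, and let $T$ be at least the cycle length in Theorem 1. On Plant A, consider all controllers that satisfy Assumption 1 with rules of order at most $p$. For $W\ge Cp$, the infimum of their stability radii lies between
$$(c/W)^{p/(r-2)}\qquad\text{and}\qquad(C/W)^{p/(r-2)},$$
with $c,C$ independent of $p$ and $W$. If the order is unrestricted, the least density that achieves radius $\varepsilon$ is
$$\Theta\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)\qquad\text{as }\varepsilon\to0 .$$
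Algorithm 1 achieves both upper bounds on every analytic plant with exponent $r$, with plant-dependent constants and one update per cycle.

*Proof.* On Plant A we have $|\Pi x|=|z|$, so Algorithm 1 with one update per cycle and small $h$ satisfies Assumption 1. Take $h=\tau/\lfloor W\tau/s\rfloor$. For $W\ge Cp$, this gives $h\le\min\{h_0,h_*\}$ and $h/p\le2/W$. The first claim follows from Theorems 1(ii) and 2(a).

Every instance has order at most $2s\le2Wh_*$, so the radius is at least $e^{-CW\log W}$. The choice $p=\lfloor W/C\rfloor$ gives radius at most $e^{-cW\log W}$ for large $W$. Inverting these bounds proves the second claim. ∎

The update rate does not appear in these bounds. Beyond one solve per cycle, additional updates can improve only the constant.

The lower bound is a statement about standard transcriptions and costs. Theorem 1(iv) avoids it by modifying the predictor offline. It also does not cover costs that penalize the integration error, such as those in [10].

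## VI. Example: Nonholonomic Vehicles

The plants (11) were built so that the whole closed loop could be analysed. We now show, for a single solve, that the same effect occurs in generic coordinates on every driftless plant of sufficiently high degree.

Let $\dot x=G(x)u$ be bracket generating. Let $\mathcal D^j$ be the span at the origin of the brackets of length at most $j$. For a rule of order $p$, the error of one step is
$$E(hu)+O\big(|hu|^{p+1}(|x|+|hu|)\big),$$
where $E$ is a homogeneous polynomial map of degree $p+1$.

**Theorem 3 (Generic Stalling).** Suppose that $E(\bar u)\notin\mathcal D^{p+1}$ for some $\bar u$. Fix any instance of (P) with a uniform mesh, inputs constant on three or more equal hold intervals, and $\Phi(0)=0$. There are a smooth function $\varphi$ with $\varphi(0)=0$ and nonzero states $x_0\to0$ with $|\varphi(x_0)|\ge c|x_0|$ such that, under any minimizer from $x_0$, the plant satisfies
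$$\varphi(x(t))=(1+o(1))\,\varphi(x_0)\qquad\text{throughout the horizon.}$$
If the degree of nonholonomy is at least $p+2$, the hypothesis holds in the coordinates $x+\Gamma(x)$ for all homogeneous polynomial maps $\Gamma$ of degree $p+1$ outside a proper affine subspace.

*Proof.* Apply $2\rho\bar u,-\rho\bar u,-\rho\bar u$ on the first three hold intervals, and zero afterwards. The exact flow of this input is the identity. For $|x|\le\rho$, the predicted final state is
$$x+c'\rho^{p+1}E(\bar u)+O(\rho^{p+2}),\qquad c':=\tau h^p\big(2^{p+1}+2(-1)^{p+1}\big)>0 .$$
By Brouwer's theorem, some $x_0=-c'\rho^{p+1}E(\bar u)+O(\rho^{p+2})$ is predicted to reach zero. The optimal cost from $x_0$ is therefore $O(\rho^2)$, and every minimizer is $O(\rho)$.

In any system of privileged coordinates, those of weight at least $p+2$ have differentials at the origin with common kernel $\mathcal D^{p+1}$. They are $O(\rho^{p+2})$ along trajectories from the origin with inputs of size $O(\rho)$ [16, Ch. 2]. Choose one such coordinate $\varphi$ with $D\varphi(0)E(\bar u)\ne0$.

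Let $x^0(t)$ be the response to the minimizer from the origin. Then $x(t)=x^0(t)+x_0+O(\rho|x_0|)$. Hence $\varphi(x(t))=\varphi(x_0)+O(\rho^{p+2})$, while $|\varphi(x_0)|$ and $|x_0|$ are both of order $\rho^{p+1}$. This proves the first claim.

The change of coordinates leaves $\mathcal D^{p+1}$ unchanged and adds $D\Gamma(x)G(0)+O(|x|^{p+1})$ to $G$. To leading order, it adds $\Gamma(G(0)hu)$ to the exact step from the origin, and $(p+1)\sum_i\omega_ic_i^p$ times this vector to the numerical step. So $E(u)$ becomes $E(u)+\chi\Gamma(G(0)u)$. Since $\chi\ne0$, $G(0)\ne0$ and $\mathcal D^{p+1}\ne\mathbb R^n$, the second claim follows. ∎

Consider parking a car with its wheels turned to curvature $k_0$:
$$\dot x_1=u_1\cos x_3,\qquad\dot x_2=u_1\sin x_3,\qquad\dot x_3=(k_0+x_4)u_1,\qquad\dot x_4=u_2 .$$
Here $r=3$ and $\mathcal D^2=\{x_2=0\}$. Forward Euler has
$$E(u)=-\tfrac12\,(0,\ k_0u_1^2,\ u_1u_2,\ 0),$$
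so Theorem 3 applies in these physical coordinates whenever $k_0\ne0$.

In the Euler model, rocking back and forth with fixed steering moves the car sideways. The real car stays on one circle. On any uniform mesh, a small enough lateral offset can be cheaper to remove by this fictitious motion than by a parking manoeuvre. The trapezoidal rule has $p=2=r-1$, so by Theorem 1(iii) it parks the car asymptotically on a fixed mesh.

## VII. Conclusions

Whether numerical error limits local stabilization depends on how the plant is controllable. Up to exponent two, the structure of the collocation error allows asymptotic stability with a fixed problem size and a positive IUT. For each integer exponent from three on, there are plants for which the mesh density determines the stability radius of the quadratic-cost controllers considered here, however often they update. For driftless plants the corresponding threshold is $p\ge r-1$.

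The trade-off proposed in [1] therefore has a limit. A certain accuracy must be supplied by each solve, and for analytic plants it is supplied most cheaply by raising the order. Further work may consider equilibria on the boundary of the constraint set, and lower bounds for solvers that return only local minimizers.
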